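\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathcal E}}
\def\B{{\mathcal B}}
\def\cP{{\mathcal P}}
\def\en{{\mathsf e}}
\def\ve{\varepsilon}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Time-averaged MSD of Brownian motion at two lag times:\\ the arithmetic of the left tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a positive linear combination of the time-averaged
mean-square displacements (TAMSD) of one Brownian trajectory at two lag
times $t_1<t_2$, and find the behavior of its probability density
$p(z)$ as $z\to0$ for every pair of lags. If the lags are commensurate,
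or if their sum exceeds the duration $T$ of the trajectory, $p(z)$
behaves as a power of $z$ times $e^{-a/z}$, as it does for one lag. In
all other cases this form fails. We prove that then
$p(z)=Cz^{-3/2}e^{-a/z}Z(\alpha+ibz)^{1+o(1)}$, where
$\alpha=t_1/(t_1+t_2)$ and $Z$ is the modular invariant partition
function of a free field on a torus. The last factor has no limit. It
is bounded exactly when $\alpha$ is badly approximable, and for almost
every $\alpha$ it exceeds all powers of $1/z$ along a sequence. In the
region $t_1+t_2\le T$, the constant $a$ is continuous at incommensurate
pairs of lags and drops at every commensurate pair.
\end{abstract}

\section{Introduction}

In single-particle tracking, the diffusion coefficient of a tracer must
often be read from one trajectory $X(u)$ of finite duration $T$. The
usual tool is the time-averaged mean-square displacement (TAMSD) at a
lag time $t$,
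\begin{equation}
\chi_t=\frac1{T-t}\int_0^{T-t}du\,(X(u+t)-X(u))^2 .
\end{equation}
One computes it at several lags and fits a straight line to the result
\cite{Qian91,Saxton97,Michalet10}. The estimate is thus a linear
combination of strongly correlated random variables. With two lags and
a line through the origin, it equals
$(t_1\chi_{t_1}+t_2\chi_{t_2})/(2t_1^2+2t_2^2)$. The left tail of such a
combination gives the probability that a freely diffusing tracer looks
almost immobile.

Much is known for a single lag. Grebenkov proposed to approximate the
density of $\chi_t$ by a generalized Gamma distribution (GGD), which
behaves as
\begin{equation}\label{eq:GGD}
C z^{\nu-1}e^{-a/z}\qquad(z\to0)
\end{equation}
\cite{Grebenkov11}. Andreanov and Grebenkov cut the trajectory into
pieces that interact as finite chains of harmonic oscillators
\cite{AG}. They obtained the Laplace transform of the density and used
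it to support \eqref{eq:GGD}, with $\nu=0$ and with $a$ a continuous
function of the lag. In probability theory this is the $L_2$ small ball
problem for the Slepian process. Its exact asymptotics, in the range
that corresponds to $t\ge T/2$, is due to Nikitin and Orsingher
\cite{Nikitin06} and to Nazarov \cite{Nazarov09}. Nazarov and Petrova
survey the field \cite{Nazarov23}.

Does the form \eqref{eq:GGD} survive when two lags are combined? The
mapping of \cite{AG} gives a reason for doubt. Each instant $u$ is now
coupled to $u\pm t_1$ and $u\pm t_2$, so that the chain of oscillators
can close into a ring or become infinite and quasiperiodic. We are not
aware of earlier work on this question.

Our answer rests on the observation that, in the quasiperiodic case,
the time interval behaves at small $z$ as a two-dimensional torus.
Duplantier and David \cite{Duplantier88} and Chinta, Jorgenson and
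Karlsson \cite{Chinta10} showed how the Dedekind function emerges from
the determinant of the Laplacian on a large discrete torus. Izyurov and
Khristoforov treated periodic lattices on more general surfaces
\cite{Izyurov20}. We borrow from \cite{Chinta10,Izyurov20} the splitting
of a heat trace into local and winding parts. Their results do not apply
here, because our medium is not a periodic lattice and our torus has no
limiting shape. Diophantine conditions also occur in Szeg\H{o} theorems
for almost periodic operators \cite{Ehrhardt18}. We impose no such
condition, and compute the effect of the small denominators instead.

In Sect.~\ref{sec:theory}, we determine the small $z$ behavior of the
density for all pairs of lags and all positive weights. In
Sect.~\ref{sec:discussion}, we deduce that \eqref{eq:GGD} fails exactly
when the lags are incommensurate and $t_1+t_2\le T$, describe what
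replaces it, and locate the discontinuities of $a$ in the region
$t_1+t_2\le T$. The technical estimates are proved in the Appendices.

\section{Theoretical results}
\label{sec:theory}

Let $X$ be a standard one-dimensional Brownian motion ($D=1/2$) and
$T=1$. We fix lags $0<t_1<t_2<1$ and weights $w_1,w_2>0$, write
$\nabla_jf(u)=f(u+t_j)-f(u)$, and consider
\begin{equation}\label{eq:chi}
\chi=\sum_{j=1}^2w_j(1-t_j)\chi_{t_j}
=\sum_{j=1}^2w_j\int_0^{1-t_j}du\,(\nabla_jX(u))^2 .
\end{equation}
Its density is $p(z)$ and its Laplace transform is
$\varphi(s)=\langle e^{-s\chi}\rangle$. We put
\[
g=\sqrt{2s},\qquad \ell=t_1+t_2,\qquad \alpha=t_1/\ell .
\]
For commensurate lags, $d$ denotes the largest number of which both are
integer multiples. For incommensurate lags, $d=0$.

Three more objects enter the result. First, join $u$ to $u+t_j$ by a
bond of stiffness $w_j$ whenever both points lie in $[0,1]$. The
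connected component $\Gamma_u$ of $u$ is a network of oscillators, with
Laplacian $(\Delta_uf)(v)=\sum_{v'\sim v}w_{vv'}(f(v)-f(v'))$. We set
\begin{equation}\label{eq:eta}
\eta=\int_0^1du\,\bigl(\sqrt{\Delta_u}\bigr)_{uu},\qquad a=\frac{\eta^2}8 .
\end{equation}
Second, for $d=0$ and $\ell\le1$, the effective stiffness of the network
is
\begin{equation}\label{eq:sigma}
\sigma=\inf_{\psi\in L_2[0,1]}\ \sum_{j=1}^2w_j\int_0^{1-t_j}du\,
(\epsilon_j+\nabla_j\psi(u))^2,\qquad \epsilon_1=1,\quad\epsilon_2=-1 .
\end{equation}
It is positive, because
$\int_0^{t_2}(1+\nabla_1\psi)+\int_0^{t_1}(1-\nabla_2\psi)=\ell$ for
every $\psi$. Third, for $\im\tau>0$ we define
\begin{equation}
Z(\tau)=\frac1{\sqrt{\im\tau}\;|\eta_{\rm D}(\tau)|^2},\qquad
\eta_{\rm D}(\tau)=e^{i\pi\tau/12}\prod_{k\ge1}(1-e^{2\pi ik\tau}),
\end{equation}
where $\eta_{\rm D}$ is the Dedekind function.

\begin{theorem}\label{th:main}
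There is a constant $C>0$, depending on the lags and the weights, such
that, as $z\to0$,
\begin{align}
p(z)&\sim C\,z^{-1/2}e^{-a/z} &&\text{if } \ell>1+d, \label{eq:pa}\\
p(z)&\sim C\,z^{-1}e^{-a/z} &&\text{if } d>0,\ \ell\le1+d, \label{eq:pb}\\
p(z)&= C\,z^{-3/2}e^{-a/z}\,Z(\alpha+ibz)^{1+o(1)}
&&\text{if } d=0,\ \ell\le1, \label{eq:pc}
\end{align}
where $b=2/(\eta\ell\sqrt\sigma)$.
\end{theorem}

We shall use some classical properties of $Z$. It is invariant under
$SL_2(\Z)$, and so is the height
\begin{equation}\label{eq:h}
h(\tau)=\max_{(q,k)\in\Z^2\setminus0}\frac{\im\tau}{|q\tau-k|^2}.
\end{equation}
In the standard fundamental domain one has $h=\im\tau\ge\sqrt3/2$, and
the infinite product gives
\begin{equation}\label{eq:Zh}
\Bigl|\ln Z-\frac\pi6h+\frac12\ln h\Bigr|<0.01 .
\end{equation}
Hence $\ln Z>1/2$, and $\ln Z$ is comparable to $h$. Differentiating the
product in the same domain shows that $\ln\ln Z$ is Lipschitz for the
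hyperbolic distance.

We now find the behavior of $\varphi$ at large $g$, first for finite and
then for infinite networks, and invert the Laplace transform afterwards.

\subsection{Case $d>0$ or $\ell>1$}
\label{sec:finite}

For $d>0$ the networks $\Gamma_u$ are clearly finite. For $\ell>1$, view
$[0,1]$ as an arc of the circle $\R/\ell\Z$. Both steps $+t_1$ and $-t_2$
are then the rotation by $t_1$. If $\ell>1+d$, every orbit of this
rotation visits the open arc $(1,\ell)$ in both directions of time, so
that all the networks are finite paths.

The cutting procedure of \cite{AG} therefore applies. Let
$\cP=\Gamma_0\cup\Gamma_1$, and let $N_P\in\{1,2\}$ be its number of
components. The points of $\cP$ cut $[0,1]$ into $|\cP|-1$ blocks. The
shift by $t_j$ maps the blocks in $[0,1-t_j]$ onto those in $[t_j,1]$.
The blocks thus form $N_F$ connected families. All blocks of a family
$F$ have the same duration $\delta_F$, and they are coupled by the
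Laplacian $\Delta_F=\Delta_u$, where $u$ is any interior point of one of
them. In particular, $\eta=\sum_F\delta_F\Tr\sqrt{\Delta_F}$.

Let $x$ be the vector of values of $X$ on $\cP$, with $x_0=0$, and let
$x_F^-$, $x_F^+$ collect the values at the left and right ends of the
blocks of $F$. Each family contributes the propagator of oscillators
with frequency matrix $\Omega_F=g\sqrt{\Delta_F}$. Integration over $x$
gives
\begin{equation}\label{eq:finite}
\varphi(s)^2=\frac1{\det\mathbf A}\prod_F\det\frac{\Omega_F}{\sinh\delta_F\Omega_F},
\end{equation}
where
\[
(x,\mathbf Ax)=\sum_F\Bigl[\sum_\pm\Bigl(x_F^\pm,\frac{\Omega_F}{\tanh\delta_F\Omega_F}x_F^\pm\Bigr)
-2\Bigl(x_F^-,\frac{\Omega_F}{\sinh\delta_F\Omega_F}x_F^+\Bigr)\Bigr].
\]
Each $\Delta_F$ has one zero mode. The product in \eqref{eq:finite} is
therefore asymptotic to a constant times $g^{|\cP|-1-N_F}e^{-\eta g}$.

Next, $\mathbf A=g\mathbf A_1+\mathbf A_0+o(1)$, where $\mathbf A_0$ comes
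from the zero modes and
$(x,\mathbf A_1x)=\sum_{F,\pm}(x_F^\pm,\sqrt{\Delta_F}\,x_F^\pm)$. Every
bond of $\cP$ joins corresponding ends of two coupled blocks. The kernel
of $\mathbf A_1$ thus consists of the vectors that are constant on each
component of $\cP$, and it has dimension $N_P-1$. On this kernel,
$(x,\mathbf A_0x)$ is the sum over blocks of the squared increment
divided by the duration, which is positive definite. So $\det\mathbf A$
is asymptotic to a positive constant times $g^{|\cP|-N_P}$, and
\begin{equation}\label{eq:phifinite}
\varphi(s)\sim C\,g^{-(N_F-N_P+1)/2}\,e^{-\eta g/2}.
\end{equation}

It remains to count. If $\ell>1+d$, both the points and the blocks form
forests. There is one block fewer than there are points, and for each
$j$ there is one bond fewer between blocks than between points. Hence
$N_F=N_P+1$, and the power in \eqref{eq:phifinite} is $g^{-1}$.

If $d>0$ and $\ell\le1+d$, put $N=\ell/d$. The steps $t_1/d$ and $t_2/d$
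connect any $K\ge N-1$ consecutive integers. Indeed, $N$ of them form a
cycle, $N-1$ form a path, and each further integer is joined to an
earlier one. (This is the periodicity lemma of Fine and Wilf
\cite{Fine65}.) Since $\lfloor1/d\rfloor\ge N-1$, we get
$\cP=[0,1]\cap(d\Z\cup(1+d\Z))$, with $N_F=N_P=1$ if $1\in d\Z$ and
$N_F=N_P=2$ otherwise. The power in \eqref{eq:phifinite} is $g^{-1/2}$.

\subsection{Case $d=0$ and $\ell\le1$}
\label{sec:infinite}

The cut points are now dense, and another representation is needed. In
view of Sect.~\ref{sec:jumps}, we allow the parameters to move. We work
along any sequence for which
\begin{equation}\label{eq:regime}
g\to\infty,\qquad \ell\le1,\qquad (t_1,t_2,w_1,w_2)\to(t_1^*,t_2^*,w_1^*,w_2^*),
\end{equation}
where the limits are positive and $t_1^*/t_2^*$ is irrational. The lags
along the sequence may be commensurate, and $\sigma$ denotes
\eqref{eq:sigma} at the limit point.

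Let $H_0=-g^{-2}\partial_u^2$ on $[0,1]$ with Neumann conditions, let
$\Delta$ be the bounded operator of the quadratic form \eqref{eq:chi},
and put $H=H_0+\Delta$. On functions of mean zero, $X-\int X$ has
covariance $(g^2H_0)^{-1}$. Thus $\varphi^{-2}=\det(1+H_0^{-1}\Delta)$ on
this subspace, and
\begin{equation}\label{eq:heat}
-2\ln\varphi=\int_0^\infty\frac{dr}r\,\Tr\bigl(e^{-rH_0}-e^{-rH}\bigr).
\end{equation}
To check this identity, replace $\Delta$ by $\ve\Delta$: both sides have
derivative $\Tr\Delta(H_0+\ve\Delta)^{-1}$. The integrand is
nonnegative, so we may insert a factor $e^{-m^2r}$ and let $m\to0$ at
fixed $g$.

The operator $H$ generates a slow reflected diffusion with jumps
$\pm t_j$ at rates $w_j$. We lift this process by recording the net
numbers $n=(n_1,n_2)$ of jumps. Write $n\cdot t=n_1t_1+n_2t_2$ and let
\[
S_u=\{n\in\Z^2:\ 0\le u+n\cdot t\le1\}.
\]
This is a strip of the square lattice. We give its bonds in direction
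$j$ the stiffness $w_j$, call its Laplacian $L_u$, and set
\begin{equation}
\eta_*=\int_0^1du\,\bigl(\sqrt{L_u}\bigr)_{00}.
\end{equation}
The strip is connected (Appendix~\ref{app:geometry}). For $d=0$ it is
isomorphic to $\Gamma_u$, so that $\eta_*=\eta$.

The lifted process lives on $M=\{(y,n)\in\R\times\Z^2: n\in S_{y/g}\}$, a
union of segments of length $g$ with the length measure $d\xi$. The
point $\xi=(y,n)$ has \emph{position} $y/g+n\cdot t\in[0,1]$. Points with
the same $y$ are joined by the bonds of $S_{y/g}$. The Dirichlet form is
\begin{equation}\label{eq:energy}
\E(f)=\int_Md\xi\,\en(f),\qquad
\en(f)(\xi)=|\partial_yf(\xi)|^2+\frac12\sum_{\xi'\sim\xi}w_{\xi\xi'}|f(\xi')-f(\xi)|^2 ,
\end{equation}
and $P_r(\xi,\xi')$ denotes its heat kernel. The translations
$T_k(y,n)=(y-g\,k\cdot t,\,n+k)$, $k\in\Z^2$, preserve positions, and
$M_0=[0,g]\times\{0\}$ is a fundamental domain. Therefore
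\begin{equation}
\Tr e^{-rH}=\sum_{n\in\Z^2}\Theta_n(r),\qquad
\Theta_n(r)=\int_{M_0}d\xi\,P_r(\xi,T_n\xi).
\end{equation}

At large scales, $M$ is a plane with coordinates $y$ and $x=n_1-n_2$,
and the process diffuses in it with coefficients $1$ and $\sigma$. After
dividing $x$ by $\sqrt\sigma$, the quotient by the translations is a flat
torus with area and modulus
\begin{equation}\label{eq:tau}
A=\frac{g\ell}{\sqrt\sigma},\qquad \tau=\alpha+\frac i{g\ell\sqrt\sigma}.
\end{equation}
The heat trace of this torus is the sum of the terms
\[
\bar\Theta_n(r)=\frac A{4\pi r}e^{-\rho_n^2/4r},\qquad
\rho_n^2=g^2(n\cdot t)^2+\frac{(n_1-n_2)^2}\sigma=g^2\ell^2|n_2+(n_1-n_2)\tau|^2 .
\]
The shortest period $\rho=\min_{n\ne0}\rho_n$ tends to infinity, since
otherwise $n\cdot t^*=0$ for some $n\neq0$. In particular,
$h(\tau)=A/\rho^2=o(g)$. The following lemma, proved in
Appendix~\ref{app:winding}, justifies this picture for the winding
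terms, however degenerate the torus is.

\begin{lemma}\label{lem:winding}
Under \eqref{eq:regime},
$\displaystyle\int_0^\infty\frac{dr}r\Bigl|\sum_{n\ne0}\bigl(\Theta_n(r)-\bar\Theta_n(r)\bigr)\Bigr|=o(h(\tau))$.
\end{lemma}

By Kronecker's limit formula, the regularized determinant of the
Laplacian on the flat torus is $AZ(\tau)^{-2}$ \cite{Osgood88,Chinta10}.
Equivalently,
\begin{equation}\label{eq:Kronecker}
\int_0^\infty\frac{dr}re^{-m^2r}\sum_{n\ne0}\bar\Theta_n(r)=2\ln Z(\tau)-\ln(Am^2)+o(1)
\qquad(m\to0).
\end{equation}

The term $n=0$ is of order $g$, and we need it up to $o(1)$. We compare
$M$, seen from the point $(gu,0)$, with the \emph{frozen medium}
$M^u=\R\times S_u$, in which the strip does not change with $y$. The
integrated difference of their diagonal Green functions is
\begin{equation}\label{eq:D}
\mathcal D(\mu)=\int_0^\infty dr\,e^{-\mu^2r}\Theta_0(r)
-\frac g2\int_0^1du\,\bigl((L_u+\mu^2)^{-1/2}\bigr)_{00}.
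\end{equation}
Appendix~\ref{app:local} shows that it stays bounded as $g$ grows.

\begin{lemma}\label{lem:local}
Under \eqref{eq:regime} and for $g\ge1/t_1$, one has
$|\mathcal D(\mu)|\le C/\mu$ for $\mu\le1$ and
$|\mathcal D(\mu)-1/(2\mu^2)|\le C/\mu^4$ for $\mu\ge1$, with a uniform
constant $C$. For fixed lags, weights and $\mu>0$, $\mathcal D(\mu)$ has
a limit as $g\to\infty$.
\end{lemma}

It follows that
$c(g)=\int_0^\infty d\mu\,(\one_{\mu>1}/\mu-2\mu\mathcal D(\mu))$ is
bounded, and that it converges if the lags and weights are fixed. We now
use the identities
\[
\frac{e^{-m^2r}}r=\int_m^\infty d\mu\,2\mu e^{-\mu^2r},\qquad
2\mu\Tr(H_0+\mu^2)^{-1}=g\coth g\mu+\frac1\mu ,
\]
together with $\int_0^\infty d\mu\,(1-\mu/\sqrt{\lambda+\mu^2})=\sqrt\lambda$
and $\int_m^\infty d\mu\,g(\coth g\mu-1)=-\ln(1-e^{-2gm})$. They give
\begin{equation}\label{eq:local}
\int_0^\infty\frac{dr}re^{-m^2r}\bigl(\Tr e^{-rH_0}-\Theta_0(r)\bigr)
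=\eta_*g-\ln(2gm^2)+c(g)+o(1)\qquad(m\to0).
\end{equation}
When \eqref{eq:Kronecker} is subtracted from \eqref{eq:local}, the
logarithms of $m$ and of $g$ cancel. By Lemma~\ref{lem:winding} and
\eqref{eq:Zh}, we obtain under \eqref{eq:regime}
\begin{equation}\label{eq:master}
-2\ln\varphi(s)=\eta_*g+c(g)+\ln\frac\ell{2\sqrt\sigma}-(2+o(1))\ln Z(\tau).
\end{equation}

\subsection{Inversion of the Laplace transform}
\label{sec:inversion}

We apply the usual exponential change of measure (see, e.g.,
\cite{Lifshits97}), in a form that needs no derivatives of the
remainder. In all cases $\varphi=e^{-\eta g/2+\mathcal R(g)}$ with
$\mathcal R(g)=o(g)$. Write $\chi=\sum_k\lambda_kY_k^2$ with independent
standard Gaussian $Y_k$, so that
$\Psi(s)=-\ln\varphi=\frac12\sum_k\ln(1+2s\lambda_k)$. Since $\Psi'$ and
$\Psi''$ are monotone, the monotone density theorem gives
$\Psi'\sim\eta/(2g)$ and $V=-\Psi''\sim\eta/(2g^3)$.

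Choose $s$ so that $\Psi'(s)=z$. This $s$ minimizes $e^{sz}\varphi(s)$,
and the corresponding value $g_z$ of $g$ satisfies
$g_z\sim g_0=\eta/(2z)$. The tilted density $e^{-sz'}p(z')/\varphi(s)$
has mean $z$ and variance $V$. It is the density of
$\sum_k\lambda_k'Y_k^2$ with
$\lambda'_k=\lambda_k/(1+2s\lambda_k)\le g^{-2}=o(\sqrt V)$. Its
standardized characteristic function tends to $e^{-\omega^2/2}$. Once
all $\lambda_k'^2\le V/8$, concavity of the logarithm bounds the modulus
$\prod_k(1+4\omega^2\lambda_k'^2/V)^{-1/4}$ by $(1+\omega^2/2)^{-1}$.
Fourier inversion and dominated convergence yield
\begin{equation}
p(z)\sim\frac{\min_se^{sz}\varphi(s)}{\sqrt{2\pi V}}
\sim\sqrt{\frac a\pi}\;z^{-3/2}e^{-a/z}
\exp\min_g\Bigl[\frac z2(g-g_0)^2+\mathcal R(g)\Bigr].
\end{equation}
The last minimum lies between $\mathcal R(g_z)$ and $\mathcal R(g_0)$.
For finite networks these differ by $o(1)$, which proves \eqref{eq:pa}
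and \eqref{eq:pb}. For infinite networks, the moduli \eqref{eq:tau} at
$g_z$ and $g_0$ are at hyperbolic distance $o(1)$, so the two values of
$\ln Z$ have ratio $1+o(1)$. The modulus at $g_0$ is $\alpha+ibz$, and
\eqref{eq:master} gives \eqref{eq:pc}. This proves
Theorem~\ref{th:main}.

\section{Discussion}
\label{sec:discussion}

\subsection{Failure of the generalized Gamma form}

Equations \eqref{eq:pa} and \eqref{eq:pb} have the form \eqref{eq:GGD},
with $\nu=1/2$ and $\nu=0$. In \eqref{eq:pc}, the point $\alpha+ibz$
moves along a hyperbolic geodesic as $z$ decreases. Each good rational
approximation of $\alpha$ produces an excursion to large height
\cite{Ford38}, and hence a peak of the prefactor
\[
\Phi(z)=z^{3/2}e^{a/z}p(z).
\]
Recall that $\alpha$ is badly approximable if $q^2|\alpha-k/q|$ is
bounded away from zero. Its irrationality exponent $\varkappa$ is the
supremum of those $\varkappa'$ for which $|\alpha-k/q|<q^{-\varkappa'}$
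has infinitely many solutions.

\begin{corollary}
Let $d=0$ and $\ell\le1$. The following holds as $z\to0$.
\begin{enumerate}
\item[(i)] $0<\liminf\Phi<\infty$, and $\Phi$ has no limit. In
particular, $p(z)$ is not asymptotic to any function of the form
\eqref{eq:GGD}.
\item[(ii)] $\Phi$ is bounded if and only if $\alpha$ is badly
approximable, and then $\Phi(z)\sim CZ(\alpha+ibz)$. If $\alpha$ is a
quadratic irrational, $\Phi$ is asymptotic to a nonconstant periodic
function of $\ln z$.
\item[(iii)] For almost every $\alpha$, $\limsup\,\ln\Phi(z)/\ln(1/z)=\infty$.
\item[(iv)] $\limsup\,\ln\ln(3+\Phi(z))/\ln(1/z)=1-2/\varkappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $y=bz$. By \eqref{eq:pc} and \eqref{eq:Zh}, $\Phi$ is bounded away
from zero, and $\ln(3+\Phi)$ is comparable to $h(\alpha+iy)$.

(i) Near the real axis, the set $h>1$ is a disjoint union of open discs
tangent to the axis at rational points (the Ford discs). A vertical ray
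with an irrational end cannot stay in one of them. So $h\le1$ along a
sequence $y\to0$, and $\liminf\Phi<\infty$.

Suppose that $\Phi$ converges. Then $Z(\alpha+iy)$ has a finite limit and
$h$ is bounded on the ray. Move points of the ray with $y\to0$ into the
fundamental domain by modular transformations. By compactness, a
subsequence of the images of the ray converges to a complete geodesic
on which $Z$ is constant. It is not vertical, since $Z$ is unbounded on
vertical lines. So it is a semicircle $|\tau-x_0|=R_0$. Let
$\hat\tau=x_0+R_0^2/(\bar\tau-x_0)$ be the reflection in it. The function
\[
\bigl(\tau-\overline{\hat\tau}\bigr)\,\eta_{\rm D}(\tau)^2\,\overline{\eta_{\rm D}(\hat\tau)^2}
\]
is holomorphic in the upper half-plane and equals $2iZ^{-2}$ on the
semicircle. It is therefore a nonzero constant. But $Z>1$ gives
$|\eta_{\rm D}(\hat\tau)|^2\le(\im\hat\tau)^{-1/2}$, so at $\tau=x_0+iY$
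the function is $O(Y^{3/2}e^{-\pi Y/6})$ as $Y\to\infty$. This is a
contradiction. Finally, \eqref{eq:GGD} would force $\Phi$ to have a limit
in $[0,\infty]$.

(ii) With $\ve=|\alpha-k/q|$, the term $(q,k)$ in \eqref{eq:h} equals
$y/(q^2(\ve^2+y^2))$. Its maximum $1/(2q^2\ve)$ is reached at $y=\ve$.
This gives the first claim. A quadratic irrational is a fixed point of a
hyperbolic element of $SL_2(\Z)$. The ray approaches the axis of this
element, along which $Z$ is periodic in the arc length, and the arc
length on the ray is $\ln(1/z)$ up to a constant. The periodic function
is not constant by (i).

(iii) By Khinchin's theorem \cite{Khinchin}, for almost every $\alpha$
there are infinitely many fractions with
$q^{-3}<\ve<1/(q^2\ln q\,\ln\ln q)$. At $y=\ve$ one has
$h/\ln(1/y)\to\infty$.

(iv) If $\ve<q^{-\varkappa'}$, then $h\ge\frac12y^{2/\varkappa'-1}$ at
$y=\ve$. If $\varkappa'>\varkappa$, then $q^{-2}\le C\ve^{2/\varkappa'}$
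for all fractions, so that $h\le Cy^{2/\varkappa'-1}$ for all small $y$.
For $\varkappa=\infty$, use $h\le1/y$.
\end{proof}

\subsection{Dependence of $a$ on the lag times}
\label{sec:jumps}

Arithmetic also affects the leading exponential factor. We restrict the
lags to the triangle $0<t_1<t_2$, $\ell\le1$, and let the weights be
positive continuous functions of the lags.

\begin{theorem}\label{th:jumps}
On this triangle, $\eta_*$ is continuous, $\eta=\eta_*$ at incommensurate
pairs, and $\eta<\eta_*$ at commensurate pairs. Along any sequence of
commensurate pairs that tends to an incommensurate pair with effective
stiffness $\sigma$,
\begin{equation}\label{eq:jump}
\eta_*-\eta\sim\frac{\pi\sqrt\sigma}{3\ell}\,d^2 .
\end{equation}
Consequently, $a$ is continuous exactly at the incommensurate pairs.
\end{theorem}

\begin{proof}
Since $\|L_u\|\le4(w_1+w_2)$, the square root can be approximated
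uniformly by polynomials. Each $(L_u^k)_{00}$ is a polynomial in the
weights and in finitely many indicators $\one_{[0,1]}(u+n\cdot t)$, so
its integral over $u$ is continuous. Hence $\eta_*$ is continuous.

The map $n\mapsto u+n\cdot t$ is a covering of $\Gamma_u$ by $S_u$. From
$\sqrt\lambda=\int_0^\infty dr\,(1-e^{-r\lambda})/\sqrt{4\pi r^3}$ we get
\[
\eta_*-\eta=\int_0^\infty\frac{dr}{\sqrt{4\pi r^3}}\int_0^1du
\sum_{n\ne0,\ n\cdot t=0}\bigl(e^{-rL_u}\bigr)_{0n}.
\]
The sum is empty if $d=0$. It is positive if $d>0$, because $S_u$ is
connected.

For a fixed commensurate pair and large $g$, the shortest period is
$\rho=\ell/(d\sqrt\sigma)$, so that $h(\tau)=g\sqrt\sigma\,d^2/\ell$. Let
$g$ grow so fast along the sequence that this identity holds,
$gd^2\to\infty$, and $-2\ln\varphi=\eta g+o(gd^2)$. This is possible by
\eqref{eq:phifinite}. Then \eqref{eq:master} and \eqref{eq:Zh} give
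$\eta g=\eta_*g-(\pi/3+o(1))h$, which is \eqref{eq:jump}. The last claim
follows, since $d\to0$ along such a sequence and the incommensurate
pairs are dense.
\end{proof}

Commensurate lags close the networks into rings of length $N=\ell/d$.
The drop \eqref{eq:jump} has the $N^{-2}$ form of the Casimir energy
density of a massless field on a ring \cite{Blote86,Affleck86}.

\subsection{Limiting case $t_1+t_2=1$}

On this line the strip is a chain with two kinds of bonds, and
$1/\sigma=t_2/w_1+t_1/w_2$ by \eqref{eq:current} below. Take
$w_1=w_2=1$. Then $\chi=\int_0^1du\,(X(u+t_1\bmod1)-X(u))^2$ is the TAMSD
computed with a cyclic shift of the record. For irrational $t_1$ the
chain is infinite and uniform, $\eta=4/\pi$, and
\begin{equation}
p(z)=C\,z^{-3/2}\exp\Bigl(-\frac2{\pi^2z}\Bigr)\,Z\Bigl(t_1+\frac{i\pi z}2\Bigr)^{1+o(1)} .
\end{equation}
For an irreducible fraction $t_1=k/N$ it is a ring, and
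\[
\eta=\frac1N\sum_{j=0}^{N-1}2\sin\frac{\pi j}N=\frac2N\cot\frac\pi{2N}
=\frac4\pi-\frac\pi{3N^2}+O(N^{-4}).
\]
This is an independent check of \eqref{eq:jump}. For instance, $a=1/6$
at $t_1=1/3$, while $a=2/\pi^2\approx0.203$ at every irrational $t_1$.

\subsection{Units, dimension and sampling}

For general $D$ and $T$, one divides the lags by $T$ and each TAMSD by
$2DT$. For Brownian motion in $k$ dimensions the Laplace transform is
$\varphi^k$, and Sect.~\ref{sec:inversion} applies unchanged. One replaces
$a$ by $k^2a$, $b$ by $b/k$ and $Z$ by $Z^k$. The three powers in
Theorem~\ref{th:main} become $z^{k-3/2}$, $z^{(k-3)/2}$ and $z^{-3/2}$.

Our results concern continuous time and the limit $z\to0$. They say
nothing about the accuracy of a GGD near the maximum of the density.
Experimental lags are multiples of a frame time and are thus
commensurate. Equation \eqref{eq:master} does cover commensurate lags
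that approach an incommensurate pair, but we have not studied the effect
of replacing the time integral by a sum.

\section*{Conclusion}

We have found the left tail of any positive combination of the Brownian
TAMSD at two lag times. As long as the oscillator networks are finite,
the generalized Gamma form persists, with an exponent set by the
Fine--Wilf threshold $t_1+t_2=T+d$. For incommensurate lags with
$t_1+t_2\le T$, the networks are infinite and the density acquires a
modular factor that never settles. In the region $t_1+t_2\le T$, even
the leading constant $a$ is discontinuous on a dense set of lags.

Several questions are left open. We have no closed form for the constant
$C$ in \eqref{eq:pc}, and no rate for the error in the exponent of $Z$.
With three or more lags, tori of higher dimension can be expected to
appear. Weights of both signs, which arise in fits with a free
intercept, are not covered by our argument.

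\appendix

\section{Geometry of the lifted space}
\label{app:geometry}

In the Appendices, $\ell\le1$ and $g\ge1/t_1$. The constants $C$, $c$, $R$
are uniform when $t_1,w_1,w_2$ stay in compact subsets of $(0,\infty)$.

Let $\Pi(y,n)=(y,n_1-n_2)\in\R\times\Z$. The points of $M$ above $(y,x)$
are labelled by the positions in $[0,1]$ congruent to $y/g+xt_1$ modulo
$\ell$. There are at most $2/\ell$ of them. Exactly one, denoted
$\iota(y,x)$, has its position in $[0,\ell)$. We write
$\tilde f=f\circ\iota$, and $\E_B(f)$ for the integral of $\en(f)$ over
$\Pi^{-1}B$. The same definitions apply to $M^u$, where the position of
$(y,n)$ is $u+n\cdot t$.

Positions $v$ and $v+\ell$ in the same column $x$ are joined through
$v+t_1$. A position $v<\ell$ is joined to the column $x+1$ by the step
$+t_1$ if $v<t_2$, and by the step $-t_2$ otherwise. Hence any two
vertices of a strip that lie in equal or adjacent columns are joined by
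a path of bounded length. In particular, the strips are connected.

\begin{lemma}\label{lem:osc}
In $M$ and in every $M^u$, if $|\Pi\xi-\Pi\xi'|\le2$, then
$|f(\xi)-f(\xi')|^2\le C\,\E_{B(\Pi\xi,R)}(f)$, where $B(\cdot,R)$ is the
ball of radius $R$.
\end{lemma}

\begin{proof}
The bound is clear for a slide of length at most $1$ along a segment.
Two segments joined by a bond are joined along an interval of length at
least $g(1-t_j)\ge1$. On a unit subinterval $I$, the difference $\delta$
of the two restrictions of $f$ satisfies
$\sup_I\delta^2\le2\int_I(\delta^2+\delta'^2)$. So the bound also holds
across a bond. It remains to join $\xi$ to $\xi'$ by a bounded number of
such moves. At fixed $y$ this was done above. At fixed $y$ one can also
reach a position smaller than $t_2$ in a bounded number of moves. From
there one can slide forward by a length $1$, because $1/g\le t_1$.
\end{proof}

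Integrating the lemma and using the triangle inequality, we get, for
$v\in\R\times\Z$,
\begin{equation}\label{eq:pseudo}
\|f-\tilde f\circ\Pi\|_2^2\le C\E(f),\qquad
\|\tilde f(\cdot+v)-\tilde f\|_2^2\le C(1+|v|)^2\E(f).
\end{equation}
These bounds hold also for functions with values in a Hilbert space. If
all the integrands are periodic, they hold with the integrals taken over
one period.

Averaging \eqref{eq:pseudo} over $|v|\le\lambda$ gives
$\|f\|_2^2\le C\lambda^2\E(f)+C\lambda^{-2}\|f\|_1^2$ for $\lambda\ge1$.
For $\lambda\le1$, the Poincar\'e inequality on pieces of segments of
length about $\lambda$ gives the same bound, even with $\lambda^{-1}$ in
place of $\lambda^{-2}$. Optimizing over $\lambda$ yields the Nash
inequality $\|f\|_2^4\le C\E(f)\|f\|_1^2$.

By the theorem of Carlen, Kusuoka and Stroock
\cite[Theorem 3.25]{Carlen87}, this inequality for a regular symmetric
Dirichlet form implies
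\[
P_r(\xi,\xi')\le\frac Cr\exp\Bigl(-|\psi(\xi)-\psi(\xi')|
+2r\max_\pm\|e^{\mp2\psi}\en(e^{\pm\psi})\|_\infty\Bigr)
\]
for continuous, compactly supported $\psi$ of finite energy. Put
$v=\Pi\xi'-\Pi\xi$ and $\psi=\beta(|v|-|\Pi(\cdot)-\Pi\xi|)_+$. The
exponent is at most $-\beta|v|+Cr(e^\beta-1)^2$. Take $\beta=r^{-1/2}$ for
$r\ge1$ and $\beta=1+\frac12\ln(1/r)$ for $r<1$. We obtain
\begin{equation}\label{eq:upper}
P_r(\xi,\xi')\le\frac Cr\quad\text{always},\qquad
P_r(\xi,\xi')\le\frac{Cr}{(r+|v|^2)^2}\quad\text{if } r\ge1\text{ or }|v|\ge4 .
\end{equation}

\section{Winding terms: proof of Lemma \ref{lem:winding}}
\label{app:winding}

In the first two subsections, we assume \eqref{eq:regime} and let
$r\to\infty$ at an arbitrary rate relative to $g$.

\subsection{Central limit theorem}

For $v\in\R\times\Z$, define the averaged kernel
\[
k_r(v)=\frac1g\int_{M_0}d\xi\,P_r\bigl(\xi,\iota(\Pi\xi+v)\bigr).
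\]
Fix $\kappa\in\R^2$. Conjugating the generator by
$e^{i\kappa\cdot\Pi/\sqrt r}$ gives
$\int dv\,k_r(v)e^{i\kappa\cdot v/\sqrt r}=(1,e^{-Q}\one_{[0,\ell)})$, where
$Q$ is the operator on $L_2[0,1]$ with the form
\[
Q(f)=\int_0^1\Bigl|\frac{\sqrt r}gf'+i\kappa_1f\Bigr|^2+\sum_jw_j\int_0^{1-t_j}|F_j|^2,\qquad
F_j=\sqrt r\,\bigl(e^{i\epsilon_j\kappa_2/\sqrt r}f(\cdot+t_j)-f\bigr).
\]
We find its limit by the variational method of homogenization theory
\cite{Jikov}. Put $q=\kappa_1^2+\sigma\kappa_2^2$.

\emph{Upper bound.} Take $f=f_0(1+i\kappa_2\psi/\sqrt r)$, where $f_0$ is
a constant and $\psi$ is smooth and nearly optimal in \eqref{eq:sigma}.
Then $f\to f_0$, and $\lim Q(f)$ is as close to $q|f_0|^2$ as we wish.

\emph{Lower bound.} Let $f$ converge weakly to $f_0$, with $Q(f)$
bounded. We claim that $f_0$ is constant and
$\liminf Q(f)\ge q|f_0|^2$. In $L_2$,
\begin{equation}\label{eq:Fj}
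F_j=\sqrt r\,\nabla_jf+i\epsilon_j\kappa_2f(\cdot+t_j)+o(1),
\end{equation}
so $\sqrt r\,\nabla_jf$ is bounded. Thus $f_0$ is invariant under both
limiting shifts. It is constant, by ergodicity of the rotation by
$t_1^*$ modulo $t_1^*+t_2^*$. The functions $(\sqrt r/g)(f-\int f)$ are
bounded in $H^1$ and their differences $\nabla_j$ are $O(1/g)$. By the
same argument they tend weakly to zero in $H^1$. The first integral in
$Q(f)$ therefore has lower limit at least $\kappa_1^2|f_0|^2$.

For the second term, call $J=(J_1,J_2)$ a unit current if $J_j$ is
supported in $[0,1-t_j]$, $\sum_j\int J_j\nabla_j\psi=0$ for all $\psi$,
and $\sum_j\epsilon_j\int J_j=1$. For every $\omega\in L_2$ supported in
$[0,1-\ell]$,
\begin{equation}\label{eq:current}
J_1=\frac{\one_{[0,t_2]}}\ell+\omega-\omega(\cdot-t_2),\qquad
J_2=-\frac{\one_{[0,t_1]}}\ell+\omega(\cdot-t_1)-\omega
\end{equation}
is a unit current. For incommensurate lags there are no others. To see
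this, put $\omega(u)=-\sum_{k\ge1}J_1(u+kt_2)$ for $u\ge0$ and subtract the
$\omega$ terms from $J$. The new $J_1$ vanishes beyond $t_2$. By
conservation, the new $J_2$ is $t_2$-periodic beyond $t_1$, so it
vanishes there. What remains is a conserved current along the irrational
rotation of $[0,\ell)$, which is constant.

At the limit point, let $(E_j)$ be the minimizer of \eqref{eq:sigma} in
the closure of the fields $\epsilon_j+\nabla_j\psi$. Then
$J_j=w_j^*E_j/\sigma$ is a unit current with
$\sum_j\int J_j^2/w_j^*=1/\sigma$. Restrict its $\omega$ to $[0,1-\ell]$
and use \eqref{eq:current}. This gives unit currents for the lags of our
sequence, which converge strongly to the optimal one. For these,
\eqref{eq:Fj} gives $\sum_j\int J_jF_j\to i\kappa_2f_0$. By the
Cauchy--Schwarz inequality,
$\liminf\sum_jw_j\int|F_j|^2\ge\sigma\kappa_2^2|f_0|^2$, as claimed.

For $\phi\in L_2[0,1]$ and $\lambda>0$, the two bounds imply
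\[
(\phi,(\lambda+Q)^{-1}\phi)=\sup_f\bigl[2\,{\rm Re}(\phi,f)-\lambda\|f\|^2-Q(f)\bigr]
\longrightarrow\frac{|\int\phi|^2}{\lambda+q}.
\]
By the continuity theorem for Stieltjes transforms,
$(\phi,e^{-Q}\phi)\to|\int\phi|^2e^{-q}$. Polarization gives
\begin{equation}\label{eq:CLT}
\int dv\,k_r(v)\,e^{i\kappa\cdot v/\sqrt r}=\ell\,e^{-\kappa_1^2-\sigma\kappa_2^2}+o(1).
\end{equation}

\subsection{Local limit theorem}

We use an averaged gradient estimate, in the spirit of Delmotte and
Deuschel \cite{Delmotte05}. Let $U(\xi)=P_{r/2}(\xi,\cdot)\in L_2(M)$, so
that $P_r(\xi,\xi')=(U(\xi),U(\xi'))$ and $\|U(\xi)\|^2\le C/r$. By
translation invariance and the spectral theorem,
\[
\int_{M_0}\en(U)=\int_{M_0}d\xi\,\E\bigl(P_{r/2}(\cdot,\xi)\bigr)
\le\frac Cr\int_{M_0}d\xi\,\|P_{r/4}(\cdot,\xi)\|^2\le\frac{Cg}{r^2}.
\]
Apply \eqref{eq:pseudo} to $U$ over one period, and then the
Cauchy--Schwarz inequality. With $v_n=(-g\,n\cdot t,\,n_1-n_2)$, we get
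\[
|\Theta_n(r)/g-k_r(v_n)|\le Cr^{-3/2},\qquad
|k_r(v)-k_r(v')|\le C(1+|v-v'|)\,r^{-3/2}.
\]
The second bound says that $rk_r$ is asymptotically equicontinuous on
the scale $\sqrt r$. By \eqref{eq:CLT}, the rescaled measures converge
weakly to a Gaussian, and weak convergence is uniform over the
translates of a fixed Lipschitz bump function. Together these facts give
uniform convergence of the densities, and hence
\begin{equation}\label{eq:LCLT}
\sup_n\ \frac rA\,|\Theta_n(r)-\bar\Theta_n(r)|\to0 .
\end{equation}

\subsection{Summation over windings}

Put $r=\theta\rho^2$, $h=A/\rho^2$ and
$W(\theta)=h^{-1}|\sum_{n\ne0}(\Theta_n-\bar\Theta_n)|$. We must show that
$\int W\,d\theta/\theta\to0$. The periods lie on rows a distance $h\rho$
apart, with spacing $\rho$ in each row. So the number of $n\ne0$ with
$\rho_n\le\lambda$ is at most $C(\lambda/\rho+\lambda^2/A)$. Since
$\rho\to\infty$, \eqref{eq:upper} gives
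$\Theta_n\le CAr/(r+\rho_n^2)^2$. Summing, we find
\begin{equation}\label{eq:tails}
\sum_{\rho_n\ge K\rho}\Theta_n\le\frac{Ch\theta}{K^2}\quad(K\ge1),\qquad
\sum_n\Theta_n\le C\Bigl(1+\frac h{\sqrt\theta}\Bigr)\quad(\theta\ge1).
\end{equation}

Every $v\in\R\times\Z$ is within $Ch\rho$ of a period. Averaging the
periodic version of \eqref{eq:pseudo} over $v$ in one period thus shows
that $H$ has a spectral gap of at least $c/(h\rho)^2$. For
$\theta\ge2h^2$, this and \eqref{eq:tails} give
$0\le\sum_n\Theta_n-1\le Ce^{-c\theta/h^2}$. Using also
$\Theta_0\le Ch/\theta$, we get
$|\sum_{n\ne0}\Theta_n-1|\le Ch/\sqrt\theta$ for all $\theta\ge1$.

All these bounds hold for the flat torus as well. Therefore
$W(\theta)\le C\min(\theta,\theta^{-1/2})$. For fixed $\theta$, the at most
$CK^2$ terms with $\rho_n<K\rho$ contribute $o(1)$ to $W$ by
\eqref{eq:LCLT}, and the others contribute at most $C\theta/K^2$. So
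$W(\theta)\to0$, and dominated convergence proves
Lemma~\ref{lem:winding}.

\section{Non-winding term: proof of Lemma \ref{lem:local}}
\label{app:local}

\subsection{Large $\mu$ and existence of the limit}

Put $\Lambda=2(w_1+w_2)$, $\bar\mu^2=\mu^2+\Lambda$ and $\gamma=g\bar\mu$.
In the cases considered here, $\gamma\ge1$. The jump part of the lifted
operator is $\Lambda(1-\mathsf J)$, where the Markov kernel $\mathsf J$
picks one of the four steps $\pm t_j$ with probability $w_j/\Lambda$ and
makes it if the bond exists. The kernel
$\mathsf K=\bar\mu^2(\bar\mu^2-\partial_y^2)^{-1}$ changes $y/g$ by
$Y/\gamma$, where $Y$ has density $\frac12e^{-|Y|}$, with reflection at
the ends of the segment. Its density in the variable $y/g$ is at most
$C\gamma$. The resolvent is
$\sum_{k\ge0}\Lambda^k\bar\mu^{-2k-2}(\mathsf{KJ})^k\mathsf K$, and the same
expansion holds in $M^u$. Thus
\begin{equation}\label{eq:Dyson}
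\mathcal D(\mu)=\sum_{k\ge0}\frac{\Lambda^k}{\bar\mu^{2k+2}}\,\mathcal D_k(\gamma),\qquad
\mathcal D_k(\gamma)=\int_0^1du\,d_k(u),
\end{equation}
where $d_k(u)$ is the difference between the return densities of
$(\mathsf{KJ})^k\mathsf K$ at $(gu,0)$ in $M$ and in $M^u$, both taken in
the variable $y/g$.

Let $\delta$ be the distance from $u$ to
$\Sigma_k=\{n\cdot t,\ 1+n\cdot t:\ |n_1|+|n_2|\le k\}$. Run both chains
with the same variables $Y_i$ and the same proposed steps. If
$\sum_{i\le k}|Y_i|<\gamma\delta$, they make the same moves. The densities
of the last step then differ only by reflected terms, which are at most
$C\gamma e^{-\gamma\delta}$. Hence
\[
|d_k(u)|\le C\gamma(k+1)e^{-\gamma\delta/(k+1)},\qquad
|\mathcal D_k|\le C(k+1)^2|\Sigma_k|\le C(k+1)^4 .
\]
Moreover, $\mathcal D_0=\frac12+\frac\gamma2(\coth\gamma-1)$. Inserting
these in \eqref{eq:Dyson} gives the bound for $\mu\ge1$.

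Now fix the lags and weights, and put $u=u_0+v/\gamma$ with
$u_0\in\Sigma_k$. For fixed $v$, $Y_i$ and proposed steps, the successive
values of $n$ and of $\gamma(y/g-u_0)$ do not depend on $\gamma$ once
$\gamma$ is large. So $\gamma^{-1}d_k(u_0+v/\gamma)$ converges. By
dominated convergence, each $\mathcal D_k(\gamma)$ has a limit, and so
does $\mathcal D(\mu)$ for every fixed $\mu>0$.

\subsection{Soft modes of a strip}

For $\mu\le1$ we need two spectral bounds, uniform in $u$. If $f$ is a
real unit vector in the spectral subspace of $L_u$ for $[0,\lambda]$, and
$n$ is a neighbor of $0$ in $S_u$, then
\begin{equation}\label{eq:soft}
f(0)^2\le C\lambda^{1/2},\qquad (f(n)-f(0))^2\le C\lambda^{3/2}.
\end{equation}

We may assume $\lambda\le1$. Let $F(x)$ be the value of $f$ at the vertex
of column $x$ with position in $[0,\ell)$, let $F'(x)=F(x+1)-F(x)$, and
let $f^\perp=f-F$. The bounded paths of Appendix~\ref{app:geometry} give
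$\|F'\|^2+\|f^\perp\|^2\le C\lambda$. The first bound follows from
$\sup F^2\le2\|F\|\,\|F'\|$.

For the second bound, orient each bond $\mathrm b$ from its column $x$ to
$x+1$. Let $I(x)=\sum w_{\mathrm b}\nabla_{\mathrm b}f$ be the total
current through the bonds leaving column $x$. The difference
$I(x-1)-I(x)$ is the sum of $L_uf$ over the column. So
$\|I\|^2\le C\lambda$, $\|I'\|^2\le C\lambda^2$, and
$\sup I^2\le C\lambda^{3/2}$.

Take $\vartheta(x)=e^{-\ve|x|}$ and
$E=\sum_{\mathrm b}\vartheta\,w_{\mathrm b}(\nabla_{\mathrm b}f)^2$, with
$\vartheta$ evaluated at the start of the bond. The bounded paths give
$\sum\vartheta F'^2+\sum\vartheta(f^\perp)^2\le CE$, uniformly in
$\ve\le1$. Write one factor $\nabla_{\mathrm b}f$ as
$F'+\nabla_{\mathrm b}f^\perp$ and sum by parts:
\[
E=\sum_x\vartheta IF'+(L_uf,\vartheta f^\perp)+O(\ve E)
\le C_\ve\sqrt E\,\bigl(\sup|I|+\|L_uf\|\bigr)+C\ve E .
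\]
For a small fixed $\ve$, this gives $E\le C\lambda^{3/2}$ and proves
\eqref{eq:soft}.

By \eqref{eq:soft}, the spectral measures of $\delta_0$ and
$\delta_n-\delta_0$ give to $[0,\lambda]$ masses at most $C\lambda^{1/2}$
and $C\lambda^{3/2}$. Put $\Omega=\sqrt{L_u+\mu^2}$. Since
$2\Omega\ge\mu+\sqrt{L_u}$ and $\Omega^2\ge L_u$, integration against
these measures yields
\begin{equation}\label{eq:decay}
\|e^{-|y|\Omega}\delta_0\|^2+\|\Omega^{-1}e^{-|y|\Omega}(\delta_n-\delta_0)\|^2
\le\frac{Ce^{-\mu|y|}}{1+|y|}.
\end{equation}

\subsection{Small $\mu$}

Let $\mu\le1$ and $\E^\mu(f)=\E(f)+\mu^2\|f\|^2$. Fix $u$, and measure $y$
from $gu$, so that the base point is $o=(0,0)$. Let $G(u)$ and $G^0(u)$
be the diagonal Green functions of $\E^\mu$ at $o$, in $M$ and in $M^u$.
The frozen Green function with pole $o$ is
$\mathcal G(y,n)=\frac12(\Omega^{-1}e^{-|y|\Omega})_{n0}$. Hence
$\mathcal D(\mu)=g\int_0^1du\,(G-G^0)$. We shall use
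\begin{equation}\label{eq:var}
G=\sup_f\,[2f(o)-\E^\mu(f)]=\sup_f\frac{f(o)^2}{\E^\mu(f)}.
\end{equation}

The two media coincide above the complement of the closed set
\[
\B=\{(y,x):\ \dist(u+xt_1,\{0,1\}+\ell\Z)\le|y|/g\}.
\]
Let $\B^+$ be its $(R+5)$-neighborhood. Let $\mathcal U(y)$ be the set of
points of $[0,1]$ within $(|y|+R+5)/g$ of
$\{0,1\}+\ell\Z+\{kt_1:|k|\le R+5\}$. It does not depend on $u$, and
$|\mathcal U(y)|\le C(1+|y|)/g$. If $(y,n)\in M^u$ lies above $\B^+$, then
$u+n\cdot t\in\mathcal U(y)$.

\emph{Transfer of functions.} Put
$\zeta=\min(1,(3-\dist(\cdot,\B))_+)$. For $f$ on either medium, let
$\hat f(y,x)=\int_0^1dy'\,\tilde f(y+y',x)$, and define on the other
medium
\[
\mathcal Tf=\hat f+(1-\zeta)(f-\hat f).
\]
This makes sense, because $\zeta=1$ within distance $2$ of $\B$. At
distance more than $4$ from $\B$, the functions $\mathcal Tf$ and $f$ agree,
and so do their energy densities. Elsewhere, Lemma~\ref{lem:osc} bounds
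the squares of $f-\hat f$, of
$\partial_y\hat f=\tilde f(y+1,x)-\tilde f(y,x)$, and of the differences
of $\mathcal Tf$ across bonds by the energy of $f$ within distance $R$.
After integration,
\[
\E^\mu_{\B^+}(\mathcal Tf)\le C\,\E^\mu_{\B^+}(f).
\]

\emph{Comparison.} Suppose that $u\notin\mathcal U(0)$, so that $o$ lies
outside $\B^+$. Put $\ve(u)=\E^\mu_{\B^+}(\mathcal G)$, and recall that
$\E^\mu(\mathcal G)=\mathcal G(o)=G^0$. The test function
$\mathcal T\mathcal G$ in \eqref{eq:var} gives $G\ge G^0-C\ve(u)$.
Conversely, any $f$ on $M$ satisfies $f(o)=\E^\mu(\mathcal G,\mathcal Tf)$.
Split this integral into the parts inside and outside $\B^+$. The
Cauchy--Schwarz inequality gives $f(o)^2\le(G^0+C\ve(u))\,\E^\mu(f)$.
Therefore
\begin{equation}\label{eq:compare}
|G(u)-G^0(u)|\le C\ve(u).
\end{equation}

\emph{Integration over $u$.} In $\int du\,\ve(u)$, make the
measure-preserving change of variables $(u,n)\mapsto(u+n\cdot t,-n)$,
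which exchanges the pole and the point of observation. The new $u$ runs
over a subset of $\mathcal U(y)$. The energy density at $(y,0)$,
including the mass term and summed over all poles, is
\[
\tfrac14\|e^{-|y|\Omega}\delta_0\|^2+\tfrac14\mu^2\|\Omega^{-1}e^{-|y|\Omega}\delta_0\|^2
+\tfrac18\sum_{n\sim0}w_{0n}\|\Omega^{-1}e^{-|y|\Omega}(\delta_n-\delta_0)\|^2 .
\]
By \eqref{eq:decay} and $\Omega\ge\mu$,
\[
g\int_0^1du\,\ve(u)\le Cg\int_\R dy\,|\mathcal U(y)|\,\frac{e^{-\mu|y|}}{1+|y|}\le\frac C\mu .
\]

It remains to treat the set $\mathcal U(0)$, which has measure at most
$C/g$. One always has $G^0\le1/(2\mu)$. Keeping only the segment of $o$ in
\eqref{eq:var} shows that the Green function of $M$ at $\mu=1$ is at most
$\coth g$. With \eqref{eq:upper}, this gives
$G\le e\coth g+C\int_1^\infty dr\,e^{-\mu^2r}/r\le C/\mu$. So this set also
contributes at most $C/\mu$ to $\mathcal D(\mu)$. Together with
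\eqref{eq:compare}, this completes the proof of Lemma~\ref{lem:local}.

\end{document}
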